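# Quantum Discrete Simulation Optimization When Every Simulation Output Is Measured

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum computer can select an $\epsilon$-optimal solution among $N$ simulated alternatives with $\Theta(\sqrt N/\epsilon)$ oracle queries at constant confidence, whereas classical procedures need $\Theta(N/\epsilon^2)$ replications. The known algorithms keep the simulation outputs in superposition. We ask how much of the speedup remains if the output of every query is measured at once and reported to the algorithm, while the solution and noise registers stay coherent. We assume a known, finitely supported noise distribution and a known set of $K$ output levels.

Given one auxiliary solution with constant output at each level, we show that $O(K^2\sqrt N/\epsilon)$ measured queries suffice. For fixed $K$, measurement therefore costs only a constant factor. For $K$ equally spaced levels and small $\epsilon$, we prove a lower bound of $\Omega(\min\{\sqrt{KN}/\epsilon,\,N/\epsilon^2\})$, so sufficiently fine outputs remove the speedup entirely. For Bernoulli outputs the bounds are tight: the worst-case complexity is $\Theta(\sqrt N/\epsilon)$ with one auxiliary solution of output $1$, and $\Theta(N/\epsilon)$ without it. The same arguments determine, up to a constant factor, the projective query complexity of every Boolean function.

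## 1. Introduction

Quantum computing offers two speedups that matter for ranking and selection (R&S): amplitude estimation improves the dependence on accuracy, and Grover search improves the dependence on the number of alternatives. Hu, Hu, and Zhou (2026) combine them in an algorithm called SOGAS, which finds an $\epsilon$-optimal solution among $N$ with $\tilde O(\sqrt N/\epsilon)$ queries to a quantum simulation oracle. Little can be gained in this count, since Bae (2026) shows that $\Theta(\sqrt N/\epsilon)$ is the exact order at constant confidence.

The assumptions leave more room. Hu et al. list the avoidance of intermediate measurements among their design requirements, and they attribute the linear growth in $N$ in their experiments to the measurements in their implementation. The most basic measurement in a simulation study is to look at the output of a replication. Can the speedup survive if this is done after every replication?

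The available evidence suggests that it cannot. If the answer to each query is measured, deciding whether one of $n$ bits equals $1$ takes $\Omega(n)$ queries (Regev and Schiff 2008). The general conversion of Lin and Lin (2016) from coherent to measured queries squares the query count, which turns $\sqrt N/\epsilon$ into the classical $N/\epsilon^2$. An algorithm must overcome three difficulties:

- **Leakage.** The measured value carries information about the solution being simulated, and so disturbs the superposition over solutions.
- **Irreversibility.** Every branch that would have produced a different output disappears, and no inverse query restores it.
- **Accumulation.** There are about $\sqrt N/\epsilon$ measurements, so even a small constant disturbance per query is too much.

We show that all three can be overcome with a device that already appears in SOGAS for another purpose: an auxiliary solution whose output is known in advance. In simulation terms, each of our replications is a superposition of a real run and several dummy runs. The dummy runs are weighted so that every output value is equally likely. They also hold a reserve, from which the part of the state destroyed by the measurement is rebuilt.

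### 1.1 Main Contributions

Throughout, the noise distribution is known and finitely supported, and the outputs lie in a known set of $K$ levels. Only the output register is forcibly measured, and the algorithm sees the result.

- We give an explicit procedure that runs any coherent $T$-query algorithm with $O(K^2T)$ measured queries and a small constant loss in success probability, provided that an input producing each output level is known (Theorem 1). With auxiliary solutions, this yields an R&S algorithm using $O(K^2\sqrt N/\epsilon)$ measured queries at constant confidence (Theorem 2).
- We prove that polynomial dependence on $K$ is unavoidable, and that no quantum speedup is left once there are $N/\epsilon^2$ equally spaced levels (Theorem 3). We do not determine the exact dependence on $K$ in the intermediate range.
- For Bernoulli outputs, we determine the complexity with and without the auxiliary solution (Theorem 4).
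- We characterize the projective query complexity of every Boolean function (Theorem 5). For example, AND has projective complexity $\Theta(\sqrt n)$, although OR has $\Theta(n)$.

The table collects the results for $N\ge2$, $\epsilon\le 1/32$, and error probability $1/10$.

| Output levels | Auxiliary solutions | Measured queries |
|---|---|---|
| $\{0,1\}$ | one, with output $1$ | $\Theta(\sqrt N/\epsilon)$ |
| $\{0,1\}$ | none | $\Theta(N/\epsilon)$ |
| $K$, equally spaced | one per level | $O(K^2\sqrt N/\epsilon)$ and $\Omega(\min\{\sqrt{KN}/\epsilon,N/\epsilon^2\})$ |
| $K\ge N/\epsilon^2$, equally spaced | one per level | $\Theta(N/\epsilon^2)$ |

### 1.2 Related Literature

Quantum best-arm identification with superposition access to the arms was studied by Wang et al. (2021), and its $\epsilon$-optimal form for simulation by Hu et al. (2026). Bae (2026) removes the logarithmic factors at constant confidence, and we use that algorithm as a subroutine. These works assume coherent outputs.

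Other losses of coherence are known to be costly. Rosmanis (2023) treats search when the index register dephases. Buchholz et al. (2023) treat bandits whose reward randomness cannot be accessed coherently. Ambainis et al. (2026) treat algorithms in which all qubits are measured periodically.

The closest model is the *projective query model*, which Lin and Lin (2016) define and attribute to unpublished work of Aaronson. They observe that its complexity $P(f)$ lies between the quantum complexity $Q(f)$ and the randomized complexity, and that $P(f)=O(Q(f)^2)$. They also note that the result of Regev and Schiff (2008) gives $P(\mathrm{OR}_n)=\Theta(n)$. In the related model where queries fail silently, Lolck et al. (2024) give a conversion with roughly quadratic overhead. For that model, Agarwal et al. (2026) prove lower bounds through fractional block sensitivity. They also construct, for each $f$, a partial function with the same randomized complexity whose complexity under silent failures matches $Q(f)$. Our Theorem 1 uses the measurement outcomes, and it applies to the original input with no promise beyond one known position per level.

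Our upper bound builds on the catalyst method of Belovs and Yolcu (2023), developed further by Belovs et al. (2024). From them we take the idea of running all stages of an algorithm at once on a small auxiliary vector, which is returned intact and need not be prepared. Our addition is a catalyst that is returned intact *for every outcome of a measurement*. Lemma 5 uses an adversary-type progress measure (Ambainis 2002) on a purified random table, as in Zhandry (2019). Lemma 6 is the argument of Regev and Schiff, stated for an arbitrary set of marked positions.

Section 2 reviews the tools we use. Section 3 presents the model and the algorithms, and Section 4 analyzes them. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2. Preliminaries

### 2.1 Quantum Measurements

All spaces are finite dimensional. A projective measurement is a family $\{\Pi_a\}$ of orthogonal projectors summing to the identity. On a unit vector $\psi$, it returns $a$ with probability $\|\Pi_a\psi\|^2$ and leaves the vector $\Pi_a\psi$. We do not renormalize, so the squared norm of a vector is the probability of the outcomes that led to it.

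A state in a direct sum of spaces is stored with a label register that identifies the summand. Different operations can then be applied to different summands, controlled on the label.

For an isometry $F:\mathcal H\to\mathcal R$, define the *exchange*
$$
\mathrm{Ex}_F(u,w)=\bigl(F^\dagger w,\; w+F(u-F^\dagger w)\bigr),\qquad (u,w)\in\mathcal H\oplus\mathcal R .
$$
It swaps $\mathcal H$ with the range of $F$ and fixes the rest of $\mathcal R$, so it is unitary.

### 2.2 Coherent Estimation and Search

We use two known results.

**Lemma 1 (Brassard et al. 2002, Theorem 12).** *Let a unitary prepare a state in which a designated qubit equals $1$ with probability $p$. For every integer $m\ge1$, a circuit with $O(m)$ controlled calls to this unitary and its inverse returns $\hat p\in[0,1]$ such that, with probability at least $8/\pi^2$,*
$$|\hat p-p|\le 2\pi\sqrt{p(1-p)}/m+\pi^2/m^2.$$

**Lemma 2 (Bae 2026, Corollary 2.3, at fixed confidence).** *Let $f(1),\dots,f(N)\in[0,1]$. Let $A=\sum_x|x\rangle\langle x|\otimes A_x$ be a unitary such that, for every $x$, measuring $A_x|0\rangle$ gives an estimate within $\gamma$ of $f(x)$ with probability at least $2/3$. Then an algorithm with $O(\sqrt N)$ calls to $A$ and $A^\dagger$ in the worst case returns, with probability at least $0.99$, a label $x$ with $f(x)\le\min f+2\gamma$.*

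## 3. Discrete Simulation Optimization with Measured Outputs

This section states the selection problem, defines the measured oracle, and describes the algorithms.

### 3.1 Discrete Simulation Optimization

Let $\mathcal X$ be a set of $N$ solutions. Solution $x$ has random performance $Y(x,\xi)$, where the noise $\xi\in\Xi$ has distribution $P_x$. Write $y(x)=\mathbb E[Y(x,\xi)]$, and let $x^\star$ maximize $y$. We call the unknown function $Y$ the *table*.

**Definition 1.** A solution $x$ is *$\epsilon$-optimal* if $y(x)\ge y(x^\star)-\epsilon$. An algorithm is *$(\epsilon,\delta)$-PAC* if, for every table, it returns an $\epsilon$-optimal solution in $\mathcal X$ with probability at least $1-\delta$.

**Assumption 1.** The set $\Xi$ is finite and the distributions $P_x$ are known. The table takes values in a known set $\mathcal A\subset[0,1]$ of $K\ge2$ levels.

The first part holds when $\xi$ is the random seed of a simulation program. The experiments of Hu et al. (2026) use Bernoulli outputs and eight-point discretizations.

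### 3.2 Measured Simulation Oracle

The solution and noise registers together form the *port* $\mathcal P$, with basis $|x,\xi\rangle$. For $a\in\mathcal A$, let
$$
\Pi_a=\sum_{(x,\xi):\,Y(x,\xi)=a}|x,\xi\rangle\langle x,\xi| .
$$

**Definition 2 (Measured query).** A measured query writes $Y(x,\xi)$ into a fresh output register, measures that register, and reports the result. Equivalently, it applies the measurement $\{\Pi_a\}$ to the port.

Any scratch space used to compute $Y$ is assumed to be uncomputed. The algorithm cannot touch the output register before the measurement, so it cannot encrypt or erase the value. Between queries it may apply any operation that does not depend on the table, and it may use the outcomes seen so far. Its query complexity is its largest possible number of queries.

For comparison, a *coherent query* is a unitary
$$
O=\sum_{a\in\mathcal A}\Pi_a\otimes V_a\quad\text{on }\mathcal H_0=\mathcal P\otimes\mathcal W,\tag{1}
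$$
where the $V_a$ are known unitaries on a workspace $\mathcal W$. For example, $V_a$ may add the index of $a$ to an answer register, subtract it, or do nothing, according to a control register. Together with the preparation of $\sum_\xi\sqrt{P_x(\xi)}|\xi\rangle$, this implements the oracle of Hu et al., its inverse, and their controlled versions.

**Assumption 2 (References).** For every $a\in\mathcal A$, the algorithm knows a unit vector $d_a\in\mathcal P$ with $\Pi_ad_a=d_a$.

References for different levels are orthogonal. They are available if the simulator is augmented with an *auxiliary solution* of constant output $a$ for each level. Auxiliary solutions can be queried but are not candidates for selection. SOGAS already adds the one with output $1$. A pair $(x,\xi)$ observed to give output $a$ also provides a reference, namely $|x,\xi\rangle$.

### 3.3 Masked Execution

We first fix two coherent routines. The routine EST applies Lemma 1, controlled on $x$, to estimate $y(x)$ within $\epsilon/4$. The routine SEARCH applies Lemma 2 to $1-y$, using EST as the estimator. Algorithm 1 runs both through a procedure MASK, which uses only measured queries.

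> **Algorithm 1. Simulation Optimization with Measured Outputs (SOMO)**
>
> *Every call to MASK on a $T$-query routine uses $L=400(K^2+1)T$ rounds.*
>
> 1. Set $n_1=\lceil\log_4(2/\delta)\rceil$, and let $n_2$ be the least odd integer that is at least $18\ln(2n_1/\delta)$.
> 2. Run MASK on SEARCH $n_1$ times to obtain $n_1$ candidates.
> 3. For each candidate, run MASK on EST $n_2$ times and take the median.
> 4. Return a candidate with the largest median.

To describe MASK, let $\mathcal B$ be a coherent algorithm with $T\ge1$ queries. After its measurements are deferred, $\mathcal B$ starts from a known unit vector $\psi_0\in\mathcal H_0$, computes
$$\psi_t=U_tO\psi_{t-1},\qquad t=1,\dots,T,$$
with known unitaries $U_t$, and measures $\psi_T$. The state of MASK is a vector $(u,\tau,r)$ in the direct sum of three spaces:

- The *pipeline* $u\in\mathcal H=\mathbb C^T\otimes\mathcal H_0$ has stages $0,\dots,T-1$.
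- The *tape* $\tau\in\mathbb C^L\otimes\mathcal H_0$ has cells $1,\dots,L$.
- The *reserve* $r=(r_a)_{a\in\mathcal A}\in\mathcal R=\bigoplus_{a\in\mathcal A}\mathcal H$ has one slot per output level.

During a round there is also a fourth summand, the *probe* $w\in\mathcal R$. The operators $\Pi_a$, $V_a$, and $O$ act on every copy of $\mathcal H_0$.

Let $\iota_a:\mathcal H\to\mathcal R$ be the inclusion of slot $a$, and define the known maps
$$
J=\frac1{\sqrt K}\sum_{b\in\mathcal A}\iota_bV_b^\dagger,\qquad F_a=\iota_a+\frac1{\sqrt K}J(I-V_a).\tag{2}
$$
Both are isometries, as Lemma 3 shows.

The *advance* $S_\ell$ is the following unitary on the pipeline and tape. For $1\le t<T$, it applies $U_t$ to the content of stage $t-1$ and moves it to stage $t$. It applies $U_T$ to the content of stage $T-1$ and moves it to tape cell $\ell$. It moves the old content of cell $\ell$ to stage $0$ and fixes the other cells.

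> **Algorithm 2. MASK$(\mathcal B,L)$**
>
> 1. Prepare $(u,\tau,r)=\bigl(0,\;L^{-1/2}\sum_{i=1}^L|i\rangle\psi_0,\;0\bigr)$.
> 2. For $\ell=1,\dots,L$:
>    - **(a) Split.** Map $r$ to the pair $(r,w)=\bigl(\sqrt{1-1/K}\,r,\;r/\sqrt K\bigr)$.
>    - **(b) Exchange.** Apply $\mathrm{Ex}_J$ to $(u,w)$.
>    - **(c) Load.** Take a fresh port in a fixed blank state. On the summands $u$ and $\tau$, set it to $K^{-1/2}\sum_bd_b$. On slot $r_c$, set it to $(K-1)^{-1/2}\sum_{b\ne c}d_b$. On $w$, swap it with the $\mathcal P$ factor of $w$.
>    - **(d) Query.** Make one measured query on this port, and let $a$ be the outcome.
>    - **(e) Unload.** On $w$, undo the swap. On the other summands, rotate $d_a$ to the blank state. Discard the port.
>    - **(f) Refill.** Apply $\mathrm{Ex}_{F_a}$ to $(r_a,w)$. Measure whether the state lies in the probe summand, and abort if it does.
>    - **(g) Advance.** Apply $S_\ell$ to $(u,\tau)$.
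> 3. Measure whether the state lies in the tape. If it does, apply the final measurement of $\mathcal B$ to the $\mathcal H_0$ factor and return the result. Otherwise abort.
>
> *An aborted run returns an arbitrary answer.*

The reserve is intended to hold a copy of the pipeline, sorted by output level. Step (b) uses this sorted copy to apply $O$ to the pipeline without a query, and the probe absorbs the difference. The measurement then empties exactly one slot, the one for the observed level. What survives of the probe is exactly what is needed to refill it.

## 4. Correctness and Query Complexity Analysis

We first check that each round is a legitimate operation.

**Lemma 3 (One round of Algorithm 2).** *Under Assumption 2, the maps $J$ and $F_a$ are isometries. On outcome $a$, steps (c)–(e) act as*
$$
(u,\tau,(r_c)_c,w)\mapsto\Bigl(\frac u{\sqrt K},\;\frac\tau{\sqrt K},\;\Bigl(\frac{\mathbf 1\{c\ne a\}\,r_c}{\sqrt{K-1}}\Bigr)_c,\;\Pi_aw\Bigr).\tag{3}
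$$
*Let $M_{\ell,a}$ be the linear map applied in round $\ell$ when the outcome is $a$ and there is no abort. Then $\sum_a\|M_{\ell,a}\Psi\|^2\le\|\Psi\|^2$ for every $\Psi$.*

Next we identify an ideal trajectory. Define
$$
v=\frac1{\sqrt L}\sum_{t=0}^{T-1}|t\rangle\psi_t,\qquad
\tau_\ell=\frac1{\sqrt L}\Bigl(\sum_{i\le\ell}|i\rangle\psi_T+\sum_{i>\ell}|i\rangle\psi_0\Bigr),\qquad
\Psi_\ell=\bigl(v,\;\tau_\ell,\;(K\Pi_cv)_c\bigr).
$$
Along this trajectory, each round converts one tape cell from the initial state of $\mathcal B$ to its final state, whatever value is measured.

**Lemma 4 (Invariance under every outcome).** *For all $1\le\ell\le L$ and $a\in\mathcal A$,*
$$M_{\ell,a}\Psi_{\ell-1}=K^{-1/2}\,\Psi_\ell .$$

The algorithm cannot prepare $\Psi_0$, which depends on the table. However, the pipeline and reserve of $\Psi_0$ have small norm when $L$ is large. Omitting them causes an error only once, so nothing accumulates over the rounds.

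**Theorem 1 (Masked execution).** *Suppose Assumption 2 holds. Let $\mathcal B$ make $T$ coherent queries, and put $\eta=(K^2+1)T/L$. Then MASK$(\mathcal B,L)$ makes at most $L$ measured queries, and for every set $E$ of answers,*
$$
\sqrt{\mathbb P(\text{MASK returns an answer in }E)}\;\ge\;\sqrt{\mathbb P(\mathcal B\text{ returns an answer in }E)}-\sqrt\eta .
$$
*This holds for every projective measurement $\{\Pi_a\}$ with $K$ outcomes.*

Applying Theorem 1 to SEARCH and EST gives the guarantee for SOMO.

**Theorem 2 (Correctness and query complexity of Algorithm 1).** *Under Assumptions 1 and 2, for all $\epsilon,\delta\in(0,1)$, SOMO is $(\epsilon,\delta)$-PAC. Its number of measured queries is*
$$
O\Bigl(\frac{K^2}{\epsilon}\Bigl(\sqrt N\log\frac2\delta+\log^2\frac2\delta\Bigr)\Bigr).
$$

**Remark 1.** These are query bounds. Each advance applies all the $U_t$, controlled on the stage, so the gate count may grow by more than the query count does.

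## 5. Lower Bounds

Theorem 2 depends on the number of output levels and on the availability of references. We now show that neither dependence can be removed.

### 5.1 The Number of Output Levels

Many levels hurt in two ways. If different solutions use different levels, the output reveals which solution was simulated. If one solution uses many levels, the output reveals much about the noise. The next lemma quantifies the second effect.

The *query weight* of solution $j$ is the sum, over all queries, of the probability that the solution register would be found in state $j$ just before the query. For a random table, we also average over the table.

**Lemma 5.** *Let $\mathcal C\subseteq\mathcal A$ consist of $2h$ levels, with signs $\sigma(a)\in\{\pm1\}$ summing to zero, and let $0<\varphi\le\pi/4$. Consider two distributions $\mathbb P$ and $\mathbb P'$ of tables with independent entries, which differ only at solution $j$. Under $\mathbb P$, each $Y(j,\xi)$ is uniform on $\mathcal C$. Under $\mathbb P'$, it equals $a\in\mathcal C$ with probability $(1+\sigma(a)\sin2\varphi)/(2h)$.*

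*Let an algorithm with measured queries give $j$ query weights $W$ and $W'$ under the two distributions. Then, for every set $E$ of answers,*
$$
1-\sqrt{\mathbb P(E)}-\sqrt{\mathbb P'(E^c)}\;\le\;\Bigl(\frac{2\varphi}{\sqrt h}+\varphi^2\Bigr)\sqrt{WW'} .
$$

To capture the first effect, we divide the solutions into $G$ groups with disjoint levels. The observed outputs then show how often a group is queried, and a stopping argument bounds $W'$ by $O(T/G)$. Since $Gh$ is of order $K$, the two effects combine into a factor $\sqrt K$.

**Theorem 3 (Dependence on the number of levels).** *There is an absolute constant $c>0$ with the following property. Let $N,K\ge2$, $0<\epsilon\le1/32$, and $\mathcal A=\{0,\frac1{K-1},\dots,1\}$. For uniform noise on a suitable finite set $\Xi$, every $(\epsilon,1/10)$-PAC algorithm needs at least*
$$
c\,\min\Bigl\{\frac{\sqrt{KN}}{\epsilon},\;\frac N{\epsilon^2}\Bigr\}
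$$
*measured queries, even with an auxiliary solution for every level.*

For fixed $K$ and $\delta=1/10$, this matches Theorem 2. For $K\ge N/\epsilon^2$, it matches classical median elimination, which uses $O(N\epsilon^{-2}\log(1/\delta))$ replications (Even-Dar et al. 2006). Thus reading one bit of output per replication costs a constant factor, while reading $\log_2(N/\epsilon^2)$ bits can remove the whole speedup.

### 5.2 The Auxiliary Solution

Now let $\mathcal A=\{0,1\}$. If no input with output $1$ is known, we can compare any run with the run on the all-zero table.

**Lemma 6 (after Regev and Schiff 2008).** *Consider an algorithm with at most $T$ measured queries to a binary table indexed by a finite set $\mathcal I$. There are weights $w_i\ge0$ with $\sum_{i\in\mathcal I}w_i\le T$ such that, for every table $z$ and every set $E$ of answers,*
$$
\sqrt{\mathbb P_z(E)}\ge\sqrt{\mathbb P_{\mathbf 0}(E)}-\Bigl(\sum_{i:z_i=1}w_i\Bigr)^{1/2},
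$$
*where $\mathbf 0$ is the all-zero table.*

In the next theorem, the *complexity* is the least $T$ such that, for every noise model satisfying Assumption 1, some $(\epsilon,1/10)$-PAC algorithm uses at most $T$ measured queries.

**Theorem 4 (Bernoulli outputs).** *Let $\mathcal A=\{0,1\}$, $N\ge2$, and $0<\epsilon\le1/32$.*

*(a) With a single auxiliary solution of output $1$, the complexity is $\Theta(\sqrt N/\epsilon)$.*

*(b) With no auxiliary solution, and under the promise $y(x^\star)\ge\rho$ for a known $\rho\in[0,1/2]$, the complexity is*
$$
\Theta\Bigl(\frac{\sqrt N}\epsilon+\frac N{\max\{\rho,\epsilon\}}\Bigr).
$$
*In particular, it is $\Theta(N/\epsilon)$ when there is no promise.*

For Bernoulli outputs, the price of measurement is therefore additive. It is the classical cost of observing a first success.

### 5.3 Projective Query Complexity

The same principle holds for every Boolean function. Let $f:D\to\{0,1\}$ with $D\subseteq\{0,1\}^n$. The projective query complexity $P(f)$ is the least number of measured queries needed to compute $f$ with error at most $1/3$. Following Lin and Lin (2016), a query can be switched off by a control qubit, in which case it returns $0$. This supplies a reference for $0$, but not for $1$.

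For $b\in\{0,1\}$, define
$$
\kappa_b(f)=\min\Bigl\{\sum_{i=1}^nw_i\;:\;w\ge0,\ \ \sum_{i:z_i=1}w_i\ge1\ \text{ for all }z\in f^{-1}(b)\Bigr\},
$$
with value $\infty$ if the constraints are infeasible. Let $\kappa(f)=\min\{\kappa_0(f),\kappa_1(f)\}$. For total $f$, this is the fractional certificate complexity at the all-zero input, a form of the randomized certificate complexity of Aaronson (2008).

**Theorem 5.** *For every nonconstant Boolean function $f$, partial or total,*
$$P(f)=\Theta\bigl(Q(f)+\kappa(f)\bigr),$$
*where $Q(f)$ is the bounded-error quantum query complexity.*

We have $\kappa(\mathrm{OR}_n)=n$ and $\kappa(\mathrm{AND}_n)=1$, so $P(\mathrm{OR}_n)=\Theta(n)$ and $P(\mathrm{AND}_n)=\Theta(\sqrt n)$. More generally, if $g$ is nonconstant and $z_0$ is a new variable, then $\kappa(z_0\wedge g)=1$. Every separation between randomized and quantum query complexity for total functions thus gives the same separation between randomized and projective query complexity.

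## 6. Conclusion

With a known noise model, a fixed number of output levels, and a reference for each level, quantum R&S keeps its optimal order $\sqrt N/\epsilon$ at constant confidence even if every simulation output is measured. Without a reference for success, Bernoulli outputs lose the speedup in $N$ in the worst case. With sufficiently many levels, both speedups are lost.

Two questions remain open here. The first is the exact dependence on $K$, which our bounds place between $\sqrt K$ and $K^2$ until classical sampling takes over. The second is what can be done when the outputs are measured but not reported, since Algorithm 2 uses the observed value in every round.

## Appendix

### A. Proof of Lemma 3

The slots are orthogonal and each $V_b$ is unitary, so $J^\dagger J=I$ and $\iota_a^\dagger J=V_a^\dagger/\sqrt K$. Hence
$$
F_a^\dagger F_a=I+\frac1K\Bigl[V_a^\dagger(I-V_a)+(I-V_a^\dagger)V_a+(I-V_a^\dagger)(I-V_a)\Bigr]=I .
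$$

The references are orthonormal, so the port states in step (c) are unit vectors. Since $\Pi_ad_b=\mathbf 1\{a=b\}d_a$, outcome $a$ turns the port into $d_a/\sqrt K$ on the summands $u$ and $\tau$. On slot $r_c$, it turns the port into $\mathbf 1\{c\neq a\}d_a/\sqrt{K-1}$. On the probe, the two swaps transfer the action of $\Pi_a$ to $w$. After step (e), the port is blank on every summand and can be discarded. This proves (3).

Apart from the one measured query, the round consists of known isometries and a known projective measurement. Dropping the abort branch can only decrease the total squared norm, which gives the last claim. ∎

### B. Proof of Lemma 4

Start from $\Psi_{\ell-1}$. After step (a),
$$
r_c=\sqrt{K(K-1)}\,\Pi_cv,\qquad w=\sqrt K\sum_c\iota_c\Pi_cv .
$$
By (1) and (2), $J^\dagger w=\sum_cV_c\Pi_cv=Ov$. Step (b) therefore gives
$$
u=Ov,\qquad w=\sqrt K\sum_c\iota_c\Pi_cv+J(v-Ov).
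$$
The projector $\Pi_a$ acts only on the $\mathcal P$ factor, so it commutes with $\iota_c$, $V_c$, and $J$. Also $\Pi_aO=V_a\Pi_a$. Thus
$$
\Pi_aw=\sqrt K\,\iota_a\Pi_av+J(I-V_a)\Pi_av=\sqrt K\,F_a\Pi_av .
$$
By (3), after step (e) we have
$$
u=\frac{Ov}{\sqrt K},\qquad\tau=\frac{\tau_{\ell-1}}{\sqrt K},\qquad r_c=\mathbf 1\{c\ne a\}\sqrt K\,\Pi_cv,\qquad w=F_a\bigl(\sqrt K\,\Pi_av\bigr).
$$
Slot $a$ is empty and $w$ lies in the range of $F_a$. Step (f) therefore sets $r_a=\sqrt K\,\Pi_av$ and $w=0$, and the abort branch vanishes. The state is now
$$K^{-1/2}\bigl(Ov,\;\tau_{\ell-1},\;(K\Pi_cv)_c\bigr).$$

Stage $t-1$ of $Ov$ holds $O\psi_{t-1}/\sqrt L$, and cell $\ell$ of $\tau_{\ell-1}$ holds $\psi_0/\sqrt L$. Since $U_tO\psi_{t-1}=\psi_t$, we have $S_\ell(Ov,\tau_{\ell-1})=(v,\tau_\ell)$. Step (g) thus produces $K^{-1/2}\Psi_\ell$. ∎

### C. Proof of Theorem 1

Define
$$
\Lambda\Psi=\bigoplus_{(a_1,\dots,a_L)\in\mathcal A^L}M_{L,a_L}\cdots M_{1,a_1}\Psi .
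$$
By Lemma 3, $\|\Lambda\|\le1$. By Lemma 4, each of the $K^L$ components of $\Lambda\Psi_0$ equals $K^{-L/2}\Psi_L$.

Let $\Gamma_E$ act on each component by projecting onto the tape, and then onto the answers in $E$. Every cell of $\tau_L$ holds $\psi_T/\sqrt L$, so
$$\|\Gamma_E\Lambda\Psi_0\|^2=\mathbb P(\mathcal B\text{ returns an answer in }E).$$

The actual initial state is $\widetilde\Psi=(0,\tau_0,0)$, and
$$
\|\Psi_0-\widetilde\Psi\|^2=\|v\|^2+K^2\sum_c\|\Pi_cv\|^2=(K^2+1)\frac TL=\eta .
$$
The probability that MASK does not abort and returns an answer in $E$ is $\|\Gamma_E\Lambda\widetilde\Psi\|^2$. The triangle inequality gives
$$\|\Gamma_E\Lambda\widetilde\Psi\|\ge\|\Gamma_E\Lambda\Psi_0\|-\sqrt\eta,$$
which is the claim. Neither this proof nor those of Lemmas 3 and 4 uses that the $\Pi_a$ are diagonal. ∎

### D. Proof of Theorem 2

Controlled on $x$, prepare the noise state, make one coherent query, and rotate a fresh qubit to $\sqrt{1-a}\,|0\rangle+\sqrt a\,|1\rangle$ when the answer is $a$. This qubit equals $1$ with probability $y(x)$. By Lemma 1, EST uses $O(1/\epsilon)$ coherent queries and is $\epsilon/4$-accurate with probability at least $8/\pi^2$. Before its final measurement, it has the controlled form required by Lemma 2. Hence SEARCH uses $O(\sqrt N/\epsilon)$ coherent queries and returns an $\epsilon/2$-optimal solution with probability at least $0.99$.

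In Algorithm 1, $\sqrt\eta=0.05$. By Theorem 1, a masked run of SEARCH succeeds with probability at least $(\sqrt{0.99}-0.05)^2>3/4$. A masked run of EST succeeds with probability at least $(\sqrt8/\pi-0.05)^2>2/3$.

The probability that no candidate is $\epsilon/2$-optimal is at most $4^{-n_1}\le\delta/2$. By Hoeffding's inequality, each median is off by more than $\epsilon/4$ with probability at most $e^{-n_2/18}\le\delta/(2n_1)$. So with probability at least $1-\delta$, some candidate is $\epsilon/2$-optimal and all medians are $\epsilon/4$-accurate. On this event, the returned solution is $\epsilon$-optimal.

The number of measured queries is $O(K^2(n_1\sqrt N+n_1n_2)/\epsilon)$, and $n_1,n_2=O(\log(2/\delta))$. ∎

### E. Proof of Lemma 5

**Purification.** Store each table entry in its own register, with amplitudes equal to the square roots of its probabilities. The projectors $\Pi_a$ now act on the port and the table, and they are diagonal in the standard basis. Model a measured query by the isometry $\sum_a\Pi_a\otimes|a\rangle$, which appends a record register that is later used only as a control. Purify the algorithm's other operations as well. They do not act on the table. Probabilities and query weights in this model equal their averages over the random table.

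For an entry of solution $j$, define the orthonormal vectors
$$
|p\rangle=\frac1{\sqrt{2h}}\sum_{a\in\mathcal C}|a\rangle,\qquad|q\rangle=\frac1{\sqrt{2h}}\sum_{a\in\mathcal C}\sigma(a)|a\rangle .
$$
Let $R$ fix their orthogonal complement and map them to
$$
|p'\rangle=\cos\varphi\,|p\rangle+\sin\varphi\,|q\rangle,\qquad|q'\rangle=\cos\varphi\,|q\rangle-\sin\varphi\,|p\rangle .
$$
The entries of solution $j$ start in $|p\rangle$ under $\mathbb P$ and in $|p'\rangle$ under $\mathbb P'$.

Let $\mathbf R$ apply $R$ to every entry of solution $j$. For the current states $\psi$ and $\psi'$ of the two runs, put $\Phi=\langle\psi'|\mathbf R|\psi\rangle$. Initially $\Phi=1$, and only queries change $\Phi$. At the end, $\mathbf R$ commutes with the projector onto the answers in $E$, so
$$
|\Phi|\le\sqrt{\mathbb P(E)\mathbb P'(E)}+\sqrt{\mathbb P(E^c)\mathbb P'(E^c)}\le\sqrt{\mathbb P(E)}+\sqrt{\mathbb P'(E^c)}.\tag{4}
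$$

**Change in one query.** Let $\psi_t$ and $\psi'_t$ be the states just before query $t$, and let $\Gamma_\xi$ project the port onto $|j,\xi\rangle$. A subscript $\xi$ on a table operator means that it acts on entry $(j,\xi)$. Define
$$
w_t=\sum_\xi\|\Gamma_\xi\psi_t\|^2,\qquad\alpha_t=\sum_\xi\bigl\|\Gamma_\xi\,|q\rangle\langle q|_\xi\,\psi_t\bigr\|^2 .
$$
Define $w'_t$ and $\alpha'_t$ in the same way from $\psi'_t$ and $q'$. Then $W=\sum_tw_t$ and $W'=\sum_tw'_t$.

The query replaces $\mathbf R$ in $\Phi$ by $\sum_a\Pi_a\mathbf R\Pi_a$. If the port holds a solution other than $j$, this operator acts as $\mathbf R$. If the port holds $(j,\xi)$, the factor $R$ on entry $(j,\xi)$ is replaced by its diagonal part $\operatorname{diag}R$.

Evaluating on $|p\rangle$, $|q\rangle$, and their complement shows that
$$
R-I=\sin\varphi\,\bigl(|q'\rangle\langle p|-|p'\rangle\langle q|\bigr)+(1-\cos\varphi)\bigl(|p'\rangle\langle p|+|q'\rangle\langle q|\bigr).
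$$
The symmetric part of the real matrix $R$ is $I-(1-\cos\varphi)(|p\rangle\langle p|+|q\rangle\langle q|)$. Hence $\operatorname{diag}R=\bigl(1-\frac{1-\cos\varphi}h\bigr)I$, and
$$
R-\operatorname{diag}R=\sin\varphi\,\bigl(|q'\rangle\langle p|-|p'\rangle\langle q|\bigr)+Z,\qquad\|Z\|\le2(1-\cos\varphi)\le\varphi^2 .
$$
The factors of $\mathbf R$ on the other entries are unitary. By the Cauchy–Schwarz inequality over $\xi$, query $t$ changes $\Phi$ in absolute value by at most
$$
\varphi\sqrt{\alpha'_tw_t}+\varphi\sqrt{w'_t\alpha_t}+\varphi^2\sqrt{w_tw'_t}.\tag{5}
$$

**Bounding $\alpha_t$ and $\alpha'_t$.** In the first run, consider the expectation of the positive semidefinite operator $\sum_\xi|q\rangle\langle q|_\xi$. It starts at $0$ and changes only at queries. When the port holds $(j,\xi)$, the query replaces $|q\rangle\langle q|_\xi$ by its diagonal part $I/(2h)$ and leaves the other terms unchanged. Query $t$ therefore changes the expectation by exactly $w_t/(2h)-\alpha_t$. The final expectation is nonnegative, so
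$$\sum_t\alpha_t\le W/(2h).$$

The diagonal entries of $|q'\rangle\langle q'|$ are $(1-\sigma(a)\sin2\varphi)/(2h)\le1/h$. The same argument in the second run gives $\sum_t\alpha'_t\le W'/h$.

Summing (5) over $t$ and applying Cauchy–Schwarz again, the final value of $\Phi$ satisfies
$$|1-\Phi|\le\bigl(2\varphi/\sqrt h+\varphi^2\bigr)\sqrt{WW'}.$$
Together with (4), this proves the lemma. ∎

### F. Proof of Theorem 3

Let the algorithm make exactly $T\ge1$ queries, padding if necessary. Label the solutions $0,1,\dots,n$, where $n=N-1$.

**The instances.** There are $m=\lceil K/4\rceil$ pairs of levels $\{a,1-a\}$ with $a\le1/4$. Put $G=\min\{m,n\}$ and $h=\lfloor m/G\rfloor$, so that $Gh\ge m/2\ge K/8$. Choose disjoint sets $\mathcal C_1,\dots,\mathcal C_G$, each a union of $h$ such pairs. Assign each $j\in\{1,\dots,n\}$ to a group $g(j)$, with at most $\lceil n/G\rceil\le2n/G$ solutions per group.

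Let $\sigma(a)=\operatorname{sign}(a-1/2)$ and $\varphi=\frac12\arcsin(16\epsilon)$. Then $\varphi\le\min\{9\epsilon,\pi/12\}$. Let the noise be uniform on a set of size $\lceil2\epsilon^{-2}\ln(200N)\rceil$, and draw the table entries independently as follows.

- Under $\mathbb P_0$, the entries of solution $0$ are Bernoulli with mean $1/2+2\epsilon$. The entries of each $j\ge1$ are uniform on $\mathcal C_{g(j)}$, so they have mean $1/2$.
- Under $\mathbb P_j$, the entries of solution $j$ are instead tilted as in Lemma 5. Their mean is at least $1/2+\frac14\sin2\varphi=1/2+4\epsilon$.

By Hoeffding's inequality and a union bound, with probability at least $0.99$ every $y(x)$ differs from its expectation by less than $\epsilon/2$. On this event, the only $\epsilon$-optimal solution is $0$ under $\mathbb P_0$ and $j$ under $\mathbb P_j$. Therefore, for each $j\ge1$,
$$
\mathbb P_0(\text{return }j)\le0.11,\qquad\mathbb P_j(\text{do not return }j)\le0.11.\tag{6}
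$$
On the same event $y(x^\star)>1/2$, so (6) uses correctness only on tables with this property.

**Choosing $j$.** Under $\mathbb P_0$, let $W_j$ be the query weight of $j$, and let $\nu_g$ be the expected number of outcomes in $\mathcal C_g$. Then $\sum_jW_j\le T$ and $\sum_g\nu_g\le T$, so
$$
\frac1n\sum_{j=1}^n\Bigl(\frac{nW_j}T+\frac{G\nu_{g(j)}}{2T}\Bigr)\le2 .
$$
We can thus fix $j$ with $W_j\le2T/n$ and $\nu_{g(j)}\le4T/G$.

**Stopping.** Put $B=\lceil400T/G\rceil$, and modify the algorithm as follows. Once it has seen $B$ outcomes in $\mathcal C_{g(j)}$, it *stops*: it sends its remaining queries to solution $0$ and returns $j$.

By Markov's inequality, stopping has probability at most $0.01$ under $\mathbb P_0$. For the modified algorithm, the two probabilities in (6) are therefore at most $0.12$ and $0.11$.

Under $\mathbb P_0$, the modified algorithm gives $j$ query weight $W\le W_j\le2T/n$. Under $\mathbb P_j$, every entry of $j$ lies in $\mathcal C_{g(j)}$. The contribution of query $t$ to $W'$ is thus at most the probability that the algorithm has not stopped earlier and that outcome $t$ lies in $\mathcal C_{g(j)}$. At most $B$ of these events occur in any run, so $W'\le B$. Lemma 5 now gives
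$$
0.3\le1-\sqrt{0.12}-\sqrt{0.11}\le\Bigl(\frac{2\varphi}{\sqrt h}+\varphi^2\Bigr)\sqrt{\frac{2TB}n}.\tag{7}
$$

**Solving for $T$.** If $400T\le G$, then $B=1$ and $2T/n\le1/200$. The right side of (7) is then below $0.6/\sqrt{200}$, a contradiction. Hence $400T>G$ and $B\le800T/G$. Substituting in (7) yields
$$
0.3\le40\,T\Bigl(\frac{18\epsilon}{\sqrt{nGh}}+\frac{81\epsilon^2}{\sqrt{nG}}\Bigr).
$$
Thus $T=\Omega(\min\{\sqrt{nGh}/\epsilon,\sqrt{nG}/\epsilon^2\})$. The theorem follows because $nGh\ge NK/16$, $nG\ge\min\{NK/8,N^2/4\}$, and $\epsilon\le1$. ∎

### G. Proof of Lemma 6

Pad the algorithm to exactly $T$ queries, and purify all its other operations. Let $U_t$ be the isometry applied after query $t$ when all outcomes so far are $0$. On the all-zero table, the state $\psi_t$ before query $t$ satisfies $\psi_{t+1}=U_t\psi_t$.

Let $\Gamma_i$ project the port onto position $i$, and set $w_i=\sum_{t=1}^T\|\Gamma_i\psi_t\|^2$. Then $\sum_iw_i\le T$.

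For a table $z$, put $\Gamma=\sum_{i:z_i=1}\Gamma_i$. The branch on which every outcome is $0$ satisfies $\phi_1=\psi_1$ and $\phi_{t+1}=U_t(I-\Gamma)\phi_t$. The difference $e_t=\psi_t-\phi_t$ obeys
$$
e_{t+1}=U_t\bigl[(I-\Gamma)e_t+\Gamma\psi_t\bigr].
$$
The two terms in brackets are orthogonal, so $\|e_{t+1}\|^2\le\|e_t\|^2+\|\Gamma\psi_t\|^2$. Hence $\|e_{T+1}\|^2\le\sum_{i:z_i=1}w_i$.

If $\Gamma_E$ projects onto the answers in $E$, then
$$
\sqrt{\mathbb P_z(E)}\ge\|\Gamma_E\phi_{T+1}\|\ge\|\Gamma_E\psi_{T+1}\|-\|e_{T+1}\|,
$$
and $\|\Gamma_E\psi_{T+1}\|^2=\mathbb P_{\mathbf 0}(E)$. ∎

### H. Proof of Theorem 4

**Upper bounds.** A classical replication is a measured query on $|x,\xi\rangle$, with $\xi$ drawn from $P_x$. Put $\bar\rho=\max\{\rho,\epsilon\}$ and proceed in three steps.

1. Run $\lceil4/\epsilon\rceil$ classical replications of a fixed solution $x_1$. If all outputs are $1$, return $x_1$. This is wrong only if $y(x_1)<1-\epsilon$, and it then happens with probability at most $e^{-4}$. If some output is $0$, we have a reference for $0$.
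2. In case (b) only, run $\lceil4/\bar\rho\rceil$ classical replications of every solution. If all outputs are $0$, return $x_1$. This is wrong only if $y(x^\star)>\epsilon$. Then $y(x^\star)\ge\bar\rho$, so it happens with probability at most $e^{-4}$. If some output is $1$, we have a reference for $1$. In case (a), the auxiliary solution supplies that reference.
3. Run SOMO with these references and $\delta=1/20$.

The error probability is at most $2e^{-4}+1/20<1/10$. By Theorem 2, the cost is $O(\sqrt N/\epsilon)$ in case (a) and $O(\sqrt N/\epsilon+N/\bar\rho)$ in case (b).

**Lower bounds.** Theorem 3 with $K=2$ gives $\Omega(\sqrt N/\epsilon)$ in both cases, because its proof needs correctness only when $y(x^\star)>1/2$.

For the second term in (b), let the noise be uniform on $M=\lfloor1/\max\{\rho,2\epsilon\}\rfloor$ points. Then $M\ge1/(4\bar\rho)$. Consider the table whose only nonzero entry is at $(x,\xi)$. It satisfies the promise, and $x$ is its only $\epsilon$-optimal solution.

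On the all-zero table, at least $N-1$ solutions are returned with probability at most $1/2$. For each such $x$ and every $\xi$, apply Lemma 6 with $E=\mathcal X\setminus\{x\}$. This gives
$$
\sqrt{w_{(x,\xi)}}\ge\sqrt{1/2}-\sqrt{1/10},
$$
so $w_{(x,\xi)}\ge0.15$. Summing over these pairs, $T\ge0.15(N-1)M=\Omega(N/\bar\rho)$. The complexity is at least the larger of the two lower bounds, and hence at least half their sum. ∎

### I. Proof of Theorem 5

Both preimages of $f$ are nonempty, and at most one contains the all-zero string. Hence $1\le\kappa(f)\le n$.

**Upper bound.** Choose $b$ and a feasible $w$ attaining $\kappa=\kappa(f)$. Query $\lceil4\kappa\rceil$ independent positions, choosing $i$ with probability $w_i/\kappa$. If no $1$ is found, return $1-b$. When $f(z)=b$, each query finds a $1$ with probability at least $1/\kappa$, so this step errs with probability at most $e^{-4}$.

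If a $1$ is found, its position is a reference for $1$, and the switched-off query is a reference for $0$. Take a coherent algorithm for $f$ with $O(Q(f))$ queries and success probability $0.99$. Apply Theorem 1 with $K=2$ and $\eta=1/400$. This uses $O(Q(f))$ measured queries and succeeds with probability at least $0.89$. The total error is below $1/3$.

**Lower bound.** A controlled coherent query followed by a measurement implements a measured query, so $Q(f)=O(P(f))$.

Run an optimal projective algorithm on the all-zero string, whether or not that string belongs to $D$. For some $b$, it returns $1-b$ with probability at least $1/2$. For every $z\in f^{-1}(b)$, Lemma 6 with $E=\{1-b\}$ gives
$$
\sum_{i:z_i=1}w_i\ge\bigl(\sqrt{1/2}-\sqrt{1/3}\bigr)^2>\frac1{60}.
$$
Thus $60w$ is feasible for $\kappa_b(f)$, and $\kappa(f)\le60P(f)$. ∎
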